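# The Exact Reach of Kruskal Ranks for $n\times\cdots\times n$ Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The reshaped Kruskal theorem certifies that a tensor decomposition is unique from the Kruskal ranks of three Khatri-Rao products of its components. We determine how many terms can be certified from the Kruskal ranks of *all* such products, for real or complex $n\times\cdots\times n$ tensors of order $m\ge3$ with $n\ge2$. Let $t=\lfloor (m-1)/2\rfloor$, and consider the $r$-term decompositions in which every Khatri-Rao product has the largest possible Kruskal rank. We prove that all of them are unique if and only if
$$r<1+\frac{m}{2t}\,(n^t-1).$$
The counterexamples have rational entries and come from curves with fewer than $t$ prescribed nodes. The matching uniqueness theorem averages over subsets of the modes instead of choosing one partition. For each fixed $m\notin\{3,4,6\}$, it extends the range of the reshaped theorems of Kruskal and of Lovitz and Petrov by a factor tending to $m/(2t)$ as $n$ grows. We also find the exact threshold for complex symmetric tensors with $n\ge4$.

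## 1 Introduction

An *$r$-decomposition* of an $m$-way tensor is an expression
$$T=\sum_{p=1}^r v_p^{(1)}\otimes\cdots\otimes v_p^{(m)}$$
with nonzero terms. We work over $\mathbb R$ or $\mathbb C$. The decomposition is *unique* if every decomposition of $T$ with at most $r$ terms has the same terms, up to order. In that case $T$ has rank $r$.

For nonempty $S\subseteq[m]$, the *Khatri-Rao product* $V^S$ is the matrix with columns $\bigotimes_{i\in S}v_p^{(i)}$, $p\in[r]$. Its *Kruskal rank* $k_S$ is the largest $k$ such that any $k$ of its columns are independent. Kruskal's theorem [Kru77], applied after grouping the modes, guarantees uniqueness if some partition $I\sqcup J\sqcup L=[m]$ satisfies
$$k_I+k_J+k_L\ge 2r+2. \tag{1}$$
This is the *reshaped Kruskal theorem* [SB00, COV17]. Bhargava, Schulman and Sivan [BSS26, Theorem 1.2] gave an algorithmic proof of it. Their algorithm runs through the partitions until it finds one that works.

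Derksen [Der13] showed that Kruskal's inequality is sharp for three modes, so (1) is optimal for a single partition. A search through all partitions, however, has the whole family $(k_S)$ to draw on. We ask how much more this family can certify. The best case is the following one, which holds for generic components.

**Definition.** An $r$-decomposition of an $n\times\cdots\times n$ tensor is *Kruskal-general* if $k_S=\min\{r,n^{|S|}\}$ for every nonempty $S\subseteq[m]$.

### 1.1 Our contribution

We find the least $r$ at which a Kruskal-general decomposition can fail to be unique.

**Theorem 1.1 (Exact threshold).** *Let $m\ge3$, $n\ge2$, $t=\lfloor (m-1)/2\rfloor$, and*
$$r^*=1+\Big\lceil \frac{m}{2t}(n^t-1)\Big\rceil .$$

1. *For every $r\ge r^*$, some tensor in $(\mathbb Q^n)^{\otimes m}$ has a Kruskal-general $r$-decomposition and a different decomposition with at most $r$ terms, both over $\mathbb Q$.*
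2. *For every $r<r^*$, every Kruskal-general $r$-decomposition over $\mathbb R$ or $\mathbb C$ is unique.*

Write $V^S(P)$ for the submatrix of $V^S$ with columns in $P\subseteq[r]$. All Kruskal-general $r$-decompositions share the same numbers $\operatorname{rank}V^S(P)$. By Item 1, no valid criterion that depends only on these numbers accepts a generic decomposition with $r\ge r^*$ terms.

Item 2 needs a new criterion. On Kruskal-general decompositions, (1) reaches $n^t+\lfloor n/2\rfloor-1$ terms for odd $m$, $2n-2$ terms for $m=4$, and $n^t+\lfloor n^2/2\rfloor-1$ terms for even $m\ge6$. This equals $r^*-1$ for $m\in\{3,4,6\}$. For every other fixed order it falls short by a constant factor as $n$ grows.

| $m$ | $n$ | Largest $r$ covered by (1) | $r^*-1$ |
|---|---|---|---|
| 5 | 10 | 104 | 124 |
| 7 | 10 | 1004 | 1166 |
| 8 | 10 | 1049 | 1332 |
| 21 | 2 | 1024 | 1075 |

Our criterion applies to tensors of any format. Below, $\mathbb E_{|S|=t}$ is the average over the $t$-subsets of $[m]$.

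**Theorem 1.2 (Fractional Kruskal theorem).** *Let $1\le t<m/2$ be an integer. An $r$-decomposition of a real or complex $m$-way tensor is unique if*
$$\frac mt\ \mathbb E_{|S|=t}\,(k_S-1)>2r-2. \tag{2}$$
*More generally, it is unique if every $P\subseteq[r]$ with $|P|\ge2$ satisfies*
$$\frac mt\ \mathbb E_{|S|=t}\,\big(\operatorname{rank}V^S(P)-1\big)>2|P|-2. \tag{3}$$

At $t=1$, (2) is the $m$-way Kruskal condition and (3) is the condition of Lovitz and Petrov [LP23]. For larger $t$, the theorem lets us count as though the modes were split into $m/t$ groups of size $t$, even when $m/t$ is not an integer. For example, a 5-way decomposition is unique as soon as
$$\sum_{i<j}k_{\{i,j\}}\ge 8r+3 .$$

The same threshold formula holds for symmetric tensors, with $n^t$ replaced by the dimension of the $t$-th symmetric power.

**Theorem 1.3 (Symmetric tensors).** *Let $m\ge3$, $n\ge2$, $t=\lfloor (m-1)/2\rfloor$, $K=\binom{n+t-1}{t}$, and $r^*_{\rm sym}=1+\lceil m(K-1)/(2t)\rceil$. For a decomposition $\sum_{p=1}^r\lambda_pv_p^{\otimes m}$ with $v_p\in\mathbb C^n$, let $k_j$ be the Kruskal rank of the vectors $v_p^{\otimes j}$.*

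1. *If $n\ge4$ and $r\ge r^*_{\rm sym}$, there is such a decomposition with $k_j=\min\{r,\binom{n+j-1}{j}\}$ for all $j\in[m]$ whose sum has a different symmetric decomposition with at most $r$ terms.*
2. *If $r<r^*_{\rm sym}$ and $k_t=\min\{r,K\}$, the decomposition is unique.*

These results concern uniqueness. We do not give a decomposition algorithm for the new range.

### 1.2 Related Work

The closest uniqueness result is the reshaped theorem of Lovitz and Petrov [LP23, Theorem 11], which allows a different partition of the modes for each set of terms. On Kruskal-general decompositions it has the same range as (1). We use their two-mode inequality and their strategy of studying minimal vanishing sums.

On the algorithmic side, [DL14] and [BSS26] recover a decomposition under Kruskal's condition in time exponential in one parameter. Sivan [Siv26] has since obtained polynomial time, also under the Lovitz–Petrov condition. Criteria that use more than the numbers $\operatorname{rank}V^S(P)$ are not limited by Theorem 1.1, and generic tensors remain identifiable at much higher ranks. Ternary forms have special criteria of their own [AC20], and we claim no sharpness for them.

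Our examples start from Derksen's polynomial construction [Der13]. We must additionally make every Khatri-Rao product general, and we introduce nodes to reach the exact threshold. For $(m,n)=(5,2)$ we have $r^*=5$, where Bocci and Chiantini [BC13] found non-uniqueness caused by elliptic curves. Building a curve by attaching lines is a standard method for maximal rank problems; see [BE87].

The proof of Theorem 1.2 rests on a linear analogue of the superadditivity of integer sumsets, due to Lev [Lev96] and to Gyarmati, Matolcsi and Ruzsa [GMR10]. Residues modulo a prime are studied in [GKR07]. Our main tool is an inequality of Plünnecke type. Earlier versions treat different summands [GMR08] and subspaces of division rings [Lec14], and moving a cut between layers is a familiar idea in that subject [Pet11]. We need a linear version with arithmetic averages over subsets and no loss in the constant. To obtain it we adapt the Lieb–Ruskai proof of strong subadditivity [LR73]. The way we exploit distinct indices was suggested by the entropy proof of the Kruskal–Katona theorem by Chao and Yu [CY24].

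## 2 Proof Overview

Two decompositions of one tensor give a vanishing sum of $N\le 2r$ rank one tensors. Both directions concern how small $N$ can be when the $t$-fold Khatri-Rao products have rank $K$. Up to rounding, the answer is $N=2+\frac mt(K-1)$.

### The example

Let $\phi_1,\dots,\phi_m$ be vectors of polynomials of degree $D$. Any $mD+2$ values of $\phi_1\otimes\cdots\otimes\phi_m$ are dependent. The values of a $t$-fold product span at most $tD+1$ dimensions, so we take $D=\lceil (K-1)/t\rceil$.

Rounding leaves $g=tD+1-K$ spare dimensions. We spend them by making the curve pass twice through each of $g$ points. At each such node two terms of the dependence cancel, which leaves $mD+2-2g$ terms. The main task is to show that the $t$-fold products can still span $K$ dimensions.

### The uniqueness bound

Let $f(j)$ be the average rank of the $j$-fold Khatri-Rao products in a minimal vanishing sum. Flattening gives $f(j)+f(m-j)\le N$. It therefore suffices to prove the growth inequality
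$$f(t+1)-f(t)\ge\frac{f(t)-1}{t}.$$

We view the row spaces of the components as spaces of functions on $[N]$. By a Kneser-type inequality, multiplying in $t$ new modes *at once* adds at least $f(t)-1$ dimensions on average. We compare this with a process of $t$ steps, each of which brings in one new mode and discards one old mode. Discarding costs $f(t+1)-f(t)$ on average. Our Plünnecke inequality shows that bringing in a mode costs nothing, when cost is measured by a suitable minimum over subspaces.

### 2.1 Outline of the paper

Section 3 states the tools we cite. Section 4 proves Theorem 1.2 and Item 2 of Theorems 1.1 and 1.3. Section 5 constructs the examples for Theorem 1.1. Appendix A proves an entropy lemma, and Appendix B constructs the symmetric examples.

## 3 Preliminaries

All vector spaces are finite-dimensional and complex. This loses nothing, since ranks are unchanged by extending scalars and uniqueness over $\mathbb C$ implies uniqueness over $\mathbb R$.

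For subspaces $X,B\subseteq\mathbb C^N$, let $XB$ be the span of the coordinatewise products $xb$ with $x\in X$ and $b\in B$. Write $\mathbf 1$ for the all-ones vector. Given $B_1,\dots,B_m$, put $B_S=\prod_{i\in S}B_i$ and $B_\emptyset=\mathbb C\mathbf 1$. A *nontrivial idempotent* is a 0/1 vector other than $0$ and $\mathbf 1$.

**Lemma 3.1 (Kneser inequality; [MZ15], [LP23, Theorem 6]).** *If $X$ and $B$ contain $\mathbf 1$ and $XB$ contains no nontrivial idempotent, then $\dim XB\ge\dim X+\dim B-1$.*

The cited results assume that $XB$ is not a direct sum of two nonzero spaces with disjoint supports. Our hypothesis implies this, since such a splitting would split $\mathbf 1$ into nontrivial idempotents.

**Theorem 3.2 (King [Kin94, Proposition 6.5], for a quiver with one source).** *Let $A_{i,\alpha}:Y\to M_i$ be finitely many linear maps, where $Y\ne0$ and $\sum_i\dim M_i=c\dim Y$ with $c>0$. Suppose that*
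$$\sum_i\dim M_i'>c\dim X$$
*whenever subspaces $X\subseteq Y$ and $M_i'\subseteq M_i$ satisfy $A_{i,\alpha}X\subseteq M_i'$ and are neither all zero nor all full. Then $Y$ and the $M_i$ have Hermitian inner products for which*
$$\sum_\alpha A_{i,\alpha}A_{i,\alpha}^*=\mathrm{Id}_{M_i}\ \text{ for all } i,\qquad \sum_{i,\alpha}A_{i,\alpha}^*A_{i,\alpha}=c\,\mathrm{Id}_Y .$$

**Theorem 3.3 (Trace inequalities; see [LR73], [Lie73, Theorem 7]).** *Positive definite matrices $A,B,C$ satisfy Klein's inequality*
$$\operatorname{tr}A(\log A-\log B)\ge\operatorname{tr}A-\operatorname{tr}B$$
*and Lieb's inequality*
$$\operatorname{tr}\exp(\log A-\log B+\log C)\le\int_0^\infty\operatorname{tr}\big[A(B+x)^{-1}C(B+x)^{-1}\big]\,dx .$$

For positive semidefinite $\rho$ of any trace, put $H(\rho)=-\operatorname{tr}\rho\log\rho$.

## 4 The uniqueness bound

### 4.1 Step 1: an averaged Plünnecke inequality

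Fix a space $Y$, an index set $U$ of size $s$, and nonzero spaces $B_u$ for $u\in U$. For $J\subseteq U$, let $B^{\otimes J}=\bigotimes_{u\in J}B_u$.

**Definition 4.1.** A *system* on $Y$ is a family of subspaces $R_J\subseteq Y\otimes B^{\otimes J}$, for nonempty $J\subseteq U$, such that $R_I\otimes B^{\otimes(J\setminus I)}\subseteq R_J$ whenever $I\subseteq J$. Put $M_J=(Y\otimes B^{\otimes J})/R_J$. For a subspace $X\subseteq Y$, let $h_J(X)$ be the dimension of the image of $X\otimes B^{\otimes J}$ in $M_J$. Define
$$h_j(X)=\mathbb E_{|J|=j}\,h_J(X),\qquad \mu_j=\min_{X\subseteq Y}\big(\dim Y-\dim X+h_j(X)\big).$$

A system restricts to any subspace $Y_0\subseteq Y$ without changing the functions $h_J$. It also induces a system on $Y/Y_0$, whose function at $X/Y_0$ is $h_J(X)-h_J(Y_0)$.

The goal of this step is to show that $\mu_j$ is nonincreasing in $j$. We use the following lemma, proved in Appendix A. Here all spaces carry inner products, and $\operatorname{tr}_b$ is the partial trace over $B_b$.

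**Lemma 4.2 (Concavity of entropy).** *Let $L\le s$. For $I\subseteq U$ with $|I|\le L$, let $\rho_I$ be a positive semidefinite operator on $Y\otimes B^{\otimes I}$. Suppose that $\operatorname{tr}\rho_\emptyset=1$ and*
$$\rho_I=\mathbb E_{b\in U\setminus I}\operatorname{tr}_b\rho_{I\cup\{b\}}\qquad(|I|<L). \tag{4}$$
*Then the sequence $G_\ell=\mathbb E_{|I|=\ell}H(\rho_I)$, $0\le \ell\le L$, is concave.*

**Lemma 4.3.** *Let $1\le j<s$, $Y\ne0$, and $\kappa=h_{j+1}(Y)/\dim Y$. Suppose that $h_{j+1}(X)>\kappa\dim X$ for every nonzero proper subspace $X$. Then*
$$h_j(Y)\ge\kappa^{j/(j+1)}\dim Y .$$

*Proof.* We may assume $\kappa>0$. Put $y=\dim Y$ and fix inner products on the $B_u$. For $|J|=j+1$, let $A_J:Y\otimes B^{\otimes J}\to M_J$ be the quotient map. Define $A_{J,\alpha}v=A_J(v\otimes e_\alpha)$, where $(e_\alpha)$ is an orthonormal basis of $B^{\otimes J}$.

These maps satisfy the hypothesis of Theorem 3.2 with $c=\binom{s}{j+1}\kappa$. Indeed, the case $X=0$ is immediate, $X=Y$ forces $M_J'=M_J$ for all $J$, and every other $X$ is covered by our assumption.

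In the resulting inner products, $A_JA_J^*=\mathrm{Id}$. Hence $\Pi_J=A_J^*A_J$ is an orthogonal projection with kernel $R_J$ and rank $h_J(Y)$. Moreover, the partial traces of the $\Pi_J$ down to $Y$ have average $\kappa\,\mathrm{Id}_Y$.

Set $\rho_J=\Pi_J/(\kappa y)$ for $|J|=j+1$, and define $\rho_I$ for smaller sets by (4). Then $\rho_\emptyset=\mathrm{Id}_Y/y$, and
$$G_0=\log y,\qquad G_{j+1}=\log(\kappa y).$$

If $|I|=j$, then $R_I\otimes B_b\subseteq\ker\Pi_{I\cup\{b\}}$ for every $b\notin I$. So $\rho_I$ vanishes on $R_I$ and has rank at most $h_I(Y)$. Together, the operators $\rho_I$ with $|I|=j$ therefore have at most $\binom sjh_j(Y)$ nonzero eigenvalues, and these sum to $\binom sj$. Jensen's inequality gives $G_j\le\log h_j(Y)$. By Lemma 4.2,
$$\log h_j(Y)\ge G_j\ge\frac{G_0+jG_{j+1}}{j+1}=\log y+\frac j{j+1}\log\kappa.\qquad\square$$

**Lemma 4.4.** *Every system satisfies $\mu_{j+1}\le\mu_j$ for $1\le j<s$.*

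*Proof.* We first show that $\mu_{j+1}\le h_j(Y)$, by induction on $\dim Y$. The case $Y=0$ is trivial. Otherwise, let $\kappa$ be the minimum of $h_{j+1}(X)/\dim X$ over nonzero subspaces $X$, and let $Y_0$ be a minimizer of least dimension. Lemma 4.3, applied to $Y_0$, gives
$$h_j(Y_0)\ge\min\{\kappa,1\}\dim Y_0. \tag{5}$$
The induction hypothesis for $Y/Y_0$ gives a subspace $X\supseteq Y_0$ with
$$\dim Y-\dim X+h_{j+1}(X)-h_{j+1}(Y_0)\le h_j(Y)-h_j(Y_0). \tag{6}$$

- If $\kappa\le1$, then (5) says $h_j(Y_0)\ge h_{j+1}(Y_0)$. By (6), $X$ witnesses $\mu_{j+1}\le h_j(Y)$.
- If $\kappa>1$, then $h_{j+1}(X)-h_{j+1}(Y_0)\ge\kappa(\dim X-\dim Y_0)\ge\dim X-\dim Y_0$. Now (5) and (6) give $\dim Y\le h_j(Y)$, so the zero subspace is a witness.

Finally, let $X$ attain $\mu_j$, and apply the claim to the system restricted to $X$. We obtain $X'\subseteq X$ with $\dim X-\dim X'+h_{j+1}(X')\le h_j(X)$. Adding $\dim Y-\dim X$ to both sides gives $\mu_{j+1}\le\mu_j$. $\square$

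### 4.2 Step 2: growth of products

**Theorem 4.5 (Growth inequality).** *Let $B_1,\dots,B_m\subseteq\mathbb C^N$ be subspaces containing $\mathbf 1$, and suppose that $B_{[m]}$ contains no nontrivial idempotent. Put $f(j)=\mathbb E_{|S|=j}\dim B_S$. Then, for every integer $1\le t\le m/2$,*
$$t\,\big(f(t+1)-f(t)\big)\ge f(t)-1 .$$

*Proof.* Choose distinct indices $a_1,\dots,a_t\in[m]$ and a $t$-set $U\subseteq[m]$ disjoint from them. Put $S_i=\{a_1,\dots,a_i\}$ and $Y=B_{S_t}$. Since every $B_i$ contains $\mathbf 1$, the spaces $B_S$ increase with $S$.

For each $0\le i\le t$, the kernels of the multiplication maps
$$Y\otimes B^{\otimes J}\longrightarrow\mathbb C^N/B_{S_i\cup J}\qquad(\emptyset\ne J\subseteq U)$$
form a system on $Y$. Its functions are
$$h_J^{(i)}(X)=\dim\big(XB_J+B_{S_i\cup J}\big)-\dim B_{S_i\cup J}.$$
Let $\mu(j,i)$ denote the number $\mu_j$ of this system. We have four facts.

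1. $\mu(1,t)=0$, by taking $X=Y$.
2. $\mu(j+1,i)\le\mu(j,i)$ for $j<t$, by Lemma 4.4.
3. For $i\ge1$, the inclusion $B_{S_{i-1}\cup J}\subseteq B_{S_i\cup J}$ gives
$$\mu(j,i-1)\le\mu(j,i)+\mathbb E_{J\subseteq U,\,|J|=j}\big(\dim B_{S_i\cup J}-\dim B_{S_{i-1}\cup J}\big).$$
4. $\mu(t,0)\ge\dim Y-1$. Indeed, for $X\subseteq Y$ we have $XB_U+B_U=(X+\mathbb C\mathbf 1)B_U\subseteq B_{[m]}$, so Lemma 3.1 gives $h^{(0)}_U(X)\ge\dim X-1$.

Apply Facts 3 and 2 alternately along the path
$$(1,t),\ (1,t-1),\ (2,t-1),\ (2,t-2),\ \dots,\ (t,1),\ (t,0).$$
Together with Facts 1 and 4, this yields
$$\dim B_{S_t}-1\le\sum_{j=1}^t\mathbb E_{J\subseteq U,\,|J|=j}\big(\dim B_{S_{t+1-j}\cup J}-\dim B_{S_{t-j}\cup J}\big).$$
Now average over all choices of $a_1,\dots,a_t$ and $U$. The left side becomes $f(t)-1$. Each of the $t$ summands on the right becomes $f(t+1)-f(t)$. $\square$

### 4.3 Step 3: vanishing sums

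A nonempty family of rank one tensors is a *minimal vanishing sum* if it sums to zero and no nonempty proper subfamily does.

**Theorem 4.6.** *Let $\bigotimes_{i=1}^m v_p^{(i)}$, $p\in[N]$, be a minimal vanishing sum with Khatri-Rao products $V^S$. For every integer $1\le t\le m/2$,*
$$N-2\ge\frac mt\ \mathbb E_{|S|=t}\big(\operatorname{rank}V^S-1\big).$$

*Proof.* Choose generic linear forms $\ell_1,\dots,\ell_m$ and put $\lambda_p=\prod_i\ell_i(v_p^{(i)})$. Every nonempty proper subsum is a nonzero tensor, so
$$\sum_{p\in C}\lambda_p\ne0\qquad(\emptyset\ne C\subsetneq[N]). \tag{7}$$
In particular every $\lambda_p$ is nonzero, since $N\ge2$. Define
$$B_i=\Big\{\big(\ell(v_p^{(i)})/\ell_i(v_p^{(i)})\big)_{p\in[N]}\ :\ \ell\text{ a linear form}\Big\}.$$
Then $\mathbf 1\in B_i$ and $\dim B_S=\operatorname{rank}V^S$. Because the full sum vanishes, $\sum_p\lambda_pb_p=0$ for every $b\in B_{[m]}$. This has two consequences.

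First, by (7), $B_{[m]}$ contains no nontrivial idempotent. Theorem 4.5 then says that $(f(j)-1)/j$ is nondecreasing for $1\le j\le\lfloor m/2\rfloor+1$.

Second, $B_S$ and $B_{[m]\setminus S}$ are orthogonal for the nondegenerate form $\sum_p\lambda_px_py_p$. Their dimensions thus sum to at most $N$. Averaging over $|S|=\lfloor m/2\rfloor$ gives
$$N-2\ge\big(f(\lfloor m/2\rfloor)-1\big)+\big(f(\lceil m/2\rceil)-1\big)\ge\frac mt\big(f(t)-1\big).\qquad\square$$

*Proof of Theorem 1.2.* The case $r=1$ is trivial. For $r\ge2$, we have $1\le k_S\le r$, and so
$$\operatorname{rank}V^S(P)-1\ge\min\{k_S,|P|\}-1\ge\frac{|P|-1}{r-1}(k_S-1).$$
Hence (2) implies (3).

Assume (3), and take a second decomposition with at most $r$ terms. Subtract it from the first, and partition the signed terms into minimal vanishing sums. Consider a part with $r_1$ terms from the first decomposition and $r_2$ from the second.

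If $r_1\ge2$, then Theorem 4.6 and (3) give $r_1+r_2-2>2r_1-2$, so $r_2>r_1$. If $r_1\le1$, then $r_2\ge r_1$ because the part has at least two terms, and equality forces $r_1=r_2=1$.

The second decomposition is no longer than the first, so every part has $r_1=r_2=1$. The two decompositions therefore have the same terms. $\square$

*Proof of Item 2 of Theorems 1.1 and 1.3.* Let $K=n^t$ or $K=\binom{n+t-1}t$, respectively, and assume $r\ge2$. Every $t$-set $S$ has $k_S=\min\{r,K\}$. If $r\le K$, then (2) holds because $m>2t$. If $r>K$, then (2) reads $r-1<m(K-1)/(2t)$, which is the assumed bound on $r$. $\square$

## 5 The example

In this section $t=\lfloor (m-1)/2\rfloor$ and $K=n^t$. Set
$$D=\Big\lceil\frac{K-1}{t}\Big\rceil,\qquad g=tD+1-K,\qquad N=mD+2-2g. \tag{8}$$
Then $0\le g\le t-1$ and $N=2K+(m-2t)D$. Since $m-2t\in\{1,2\}$,
$$r^*=\lceil N/2\rceil,\qquad K\le r^*\le K+D. \tag{9}$$

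**Definition 5.1.** A *curve* on a set $S$ of modes, with degrees $(D_i)_{i\in S}$ and $g'$ nodes, consists of distinct numbers $x_1,x_1',\dots,x_{g'},x_{g'}'$, nonzero multipliers $\gamma_{il}$, and polynomial maps $\phi_i:\mathbb C\to\mathbb C^n$ of degree at most $D_i$. For each $i\in S$ we require:

1. $\phi_i(x_l)=\gamma_{il}\,\phi_i(x_l')$ for all $l\in[g']$.
2. The $g'$ *gluing functionals* $F\mapsto F(x_l)-\gamma_{il}F(x_l')$ are independent on the polynomials of degree at most $D_i$.

We write $\Phi_S(x)=\bigotimes_{i\in S}\phi_i(x)$.

### 5.1 A curve that spans $t$ modes

**Lemma 5.2.** *There is a curve on $[t]$, with all degrees $D$ and with $g$ nodes, for which the values of $\Phi_{[t]}$ span $(\mathbb C^n)^{\otimes t}$.*

*Proof.* Let $e_0,\dots,e_{n-1}$ be the standard basis, and put $Q=\{0,\dots,n-1\}^t$. A curve *$\eta$-visits* $\alpha\in Q$ at $x$ if, for every $i$, the vector $\phi_i(x)$ is nonzero and has projective distance less than $\eta$ from $e_{\alpha_i}$. This is an open condition on $x$.

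Call $A\subseteq Q$ *realizable*, with given degrees and number of nodes, if for each $\eta>0$ some curve with these parameters $\eta$-visits every point of $A$. It suffices to realize $Q$ with degrees $D$ and $g$ nodes. Indeed, for small $\eta$ the visiting values are, after scaling, close to a basis.

Constant maps realize $\{(0,\dots,0)\}$ with degrees zero and no nodes. We enlarge a realizable set $A$ by two moves.

- **Edge move.** Add a point $\beta$ that differs from some $\alpha\in A$ only in coordinate $i$. This raises $D_i$ by one.
- **Path move.** Take $\alpha,\alpha'\in A$ and an order of the coordinates. Add the points met when $\alpha$ is changed into $\alpha'$ one coordinate at a time, in that order. This raises every $D_i$ by one and adds one node.

**The moves preserve realizability.** Take a curve that $\eta$-visits $A$, with $\alpha$ visited at $y$. By openness, we may assume that $y$ differs from all $x_l,x_l'$. Also, every point of $A$ is visited at some parameter other than $y$.

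Let $L_i$ be the space of polynomials of degree at most $D_i$ killed by the gluing functionals of mode $i$. Define $L_i^+$ in the same way, with degree $D_i+1$ and multipliers $\gamma_{il}(x_l-y)/(x_l'-y)$.

The $l$-th new functional, applied to $(x-y)F$, equals $x_l-y$ times the old one applied to $F$. So the new functionals are independent, $\dim L_i^+=\dim L_i+1$, and the members of $L_i^+$ vanishing at $y$ form $(x-y)L_i$. Hence some $q_i\in L_i^+$ has $q_i(y)=1$.

For an edge move, change only mode $i$, using the new multipliers and
$$\phi_i^+(x)=(x-y)\phi_i(x)+\varepsilon\, q_i(x)\,e_{\beta_i}.$$
The new curve visits $\beta$ at $y$. For small $\varepsilon>0$, the visits to $A$ at parameters other than $y$ persist.

For a path move, number the coordinates in the chosen order. Let $\alpha'$ be visited at $y'$, distinct from $y$ and from all $x_l,x_l'$. Some coordinate $F$ of $\phi_i$ has $F(y')\ne0$. Subtracting a multiple of $(x-y)F$ from $q_i$, we arrange that $q_i(y')=0$. In every mode, use the new multipliers and put
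$$\phi_i^+(x)=(x-y)\phi_i(x)+\varepsilon^{2i}q_i(x)\,\phi_i(y').$$
The old visits again persist for small $\varepsilon>0$. At $x=y+\varepsilon^{2j+1}$, as $\varepsilon\to0$, the direction of $\phi_i^+(x)$ tends to that of $\phi_i(y')$ if $i\le j$, and to that of $\phi_i(y)$ if $i>j$. So every intermediate point is visited. Finally,
$$\phi_i^+(y)=\frac{\varepsilon^{2i}}{y'-y}\,\phi_i^+(y'),$$
so $(y,y')$ is a new node. Its functional is independent of the others, since it takes the value $1$ on $q_i$ while they vanish there.

**Balancing the degrees.** The $t$ cyclic shifts of the order $1,\dots,t$ give $t$ paths from $(0,\dots,0)$ to $(1,\dots,1)$ with disjoint interiors. Their union $A_0$ has $t(t-1)+2$ points, so
$$|Q\setminus A_0|=t(D-t)+(t-1-g).$$

Let each $\alpha\in Q\setminus A_0$ divide one unit equally among its nonzero coordinates. By cyclic symmetry, every coordinate receives $|Q\setminus A_0|/t$ in total. By integrality of network flows, we can then assign to each such $\alpha$ one nonzero coordinate $i(\alpha)$ so that every coordinate is used $D-t$ or $D-t+1$ times. Exactly $t-1-g$ coordinates are used $D-t+1$ times. Call these *heavy*.

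Build the first path by $t$ edge moves, and add $g$ more paths by path moves. Match the remaining $t-1-g$ paths with the heavy coordinates. Add each of these paths by $t-1$ edge moves, working from both ends and skipping the step in its heavy coordinate. This realizes $A_0$ with $g$ nodes, with degree $t-1$ in the heavy coordinates and degree $t$ in the others.

Now add the points of $Q\setminus A_0$ in order of increasing support size. Attach $\alpha$ by an edge move to the point obtained by setting its coordinate $i(\alpha)$ to zero. At the end, every degree equals $D$. $\square$

### 5.2 A vanishing sum on $m$ modes

Take a curve on $[m]$ with all degrees $D$ and with $g$ nodes. Choose numbers $z_1,\dots,z_N$ so that
$$Z=\{z_1,\dots,z_N,x_1,x_1',\dots,x_g,x_g'\}$$
has $N+2g=mD+2$ elements. Put $w(z)=\prod_{z'\in Z\setminus\{z\}}(z-z')^{-1}$. By Lagrange interpolation, $\sum_{z\in Z}w(z)F(z)=0$ for every polynomial $F$ of degree at most $mD$. Impose the conditions
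$$\prod_{i=1}^m\gamma_{il}=-\frac{w(x_l')}{w(x_l)}\qquad(l\in[g]). \tag{10}$$
When the interpolation identity is applied to $\Phi_{[m]}$, the terms at $x_l$ and $x_l'$ cancel. What remains is
$$\sum_{p=1}^N w(z_p)\,\phi_1(z_p)\otimes\cdots\otimes\phi_m(z_p)=0. \tag{11}$$

Let $\Omega$ be the variety of all these data satisfying (10). For $S\subsetneq[m]$, let $\Omega_S$ be the variety of the corresponding data on the modes in $S$, with no condition (10).

**Lemma 5.3.** *The variety $\Omega$ is nonempty and irreducible, and its rational points are Zariski dense. For nonempty $S\subsetneq[m]$, the projection $\Omega\to\Omega_S$ has dense image.*

*Proof.* Let $\Gamma$ parametrize the distinct points of $Z$ and the nonzero multipliers, subject to (10). We can solve (10) for the multipliers of any one mode. Thus $\Gamma$ is isomorphic over $\mathbb Q$ to a nonempty open subset of affine space, and the points and the multipliers of any $m-1$ modes can be prescribed freely.

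Condition 2 of Definition 5.1 is open on $\Gamma$. For each single mode it holds somewhere, by Lemma 5.2. So it holds for all modes on a dense open set $\Gamma^\circ$. Condition 1 is a linear system of constant rank over $\Gamma^\circ$, which makes $\Omega$ a vector bundle over $\Gamma^\circ$ defined over $\mathbb Q$. This proves the first claim.

In the same way, $\Omega_S$ is a vector bundle over an open set of points and multipliers. Solving (10) in a mode outside $S$ shows that $\Gamma^\circ$ has dense image in this base. The projection is onto on fibers, which proves the second claim. $\square$

**Lemma 5.4.** *On a nonempty Zariski open subset of $\Omega$, the vectors $\Phi_S(z_1),\dots,\Phi_S(z_N)$ have Kruskal rank $n^{|S|}$ when $1\le|S|\le t$, and Kruskal rank at least $K+D$ when $|S|>t$.*

*Proof.* The dimension spanned by all values of $\Phi_S$ is the rank of its coefficient matrix, so it attains its maximum on an open subset of $\Omega$. Since $\Omega$ is invariant under permutations of the modes, this maximum depends only on $|S|$. Call it $\delta_{|S|}$.

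Lemmas 5.2 and 5.3 give $\delta_t=K$. For $j\le t$ we have $K\le\delta_jn^{t-j}$, so $\delta_j=n^j$.

To bound $\delta_{t+1}$, take a curve attaining all the maxima. Choose a nonzero coordinate polynomial $u_i$ of each $\phi_i$, and $2mD+1$ numbers at which $u=\prod_iu_i$ does not vanish. Let $B_i$ be spanned by the coordinates of $\phi_i/u_i$, evaluated at these numbers. Then $\mathbf 1\in B_i$ and $\dim B_S=\delta_{|S|}$.

An element of $B_{[m]}$ has the form $F/u$ with $\deg F\le mD$. If it is a 0/1 vector, then $F(F-u)$ has more than $2mD$ roots, so $F=0$ or $F=u$. Theorem 4.5 therefore applies and gives $\delta_{t+1}\ge K+(K-1)/t$. As $\delta_{t+1}$ is an integer, $\delta_{t+1}\ge K+D$.

Now fix $S$ with $|S|\le t+1$, so that $S\ne[m]$, and fix $P\subseteq[N]$ with $|P|\le\delta_{|S|}$. In $\Omega_S$, the points $z_p$ are constrained only by distinctness. So the vectors $\Phi_S(z_p)$, $p\in P$, are independent on a nonempty open subset of $\Omega_S$. By Lemma 5.3, the same holds on $\Omega$. Intersect these finitely many open sets.

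For $|S|>t+1$, note that tensoring independent vectors with further nonzero factors preserves independence. $\square$

*Proof of Theorem 1.1, Item 1.* Choose a rational point in the open set of Lemma 5.4. By (9), the first $r^*$ terms of (11) form a Kruskal-general decomposition. The negatives of the other $N-r^*\le r^*$ terms have the same sum. The two decompositions share no term, since the vectors $\phi_1(z_p)$ have Kruskal rank $n\ge2$.

For $r>r^*$, add generic rational rank one tensors to both decompositions, one at a time. To keep the first decomposition Kruskal-general, the new column of each $V^S$ only has to avoid finitely many proper subspaces. A generic choice does so, because rank one tensors span $(\mathbb C^n)^{\otimes|S|}$. $\square$

## A Concavity of entropy

*Proof of Lemma 4.2.* We may assume that all $\rho_I$ are positive definite. Otherwise, add $\varepsilon\,\mathrm{Id}$ to those with $|I|=L$, redefine the others by (4), normalize, and let $\varepsilon\to0$.

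Fix $\ell\le L-2$. Choose a uniformly random $\ell$-set $I\subseteq U$ and a uniformly random ordered pair of distinct elements $b,c\in U\setminus I$. Abbreviate $I\cup\{b\}$ to $Ib$, and similarly for $Ic$ and $Ibc$. Extend operators to $Y\otimes B^{\otimes Ibc}$ by tensoring with the identity, and put
$$\tau=\exp\big(\log\rho_{Ib}-\log\rho_I+\log\rho_{Ic}\big).$$
By (4), the average of $\operatorname{tr}\rho_J$ over the sets $J$ of any fixed size is $1$. Using (4) again and then Klein's inequality,
$$2G_{\ell+1}-G_\ell-G_{\ell+2}=\mathbb E\operatorname{tr}\rho_{Ibc}\big(\log\rho_{Ibc}-\log\tau\big)\ge1-\mathbb E\operatorname{tr}\tau .$$
It remains to show that $\mathbb E\operatorname{tr}\tau\le1$.

Fix $I$. On the Hermitian operators on $Y\otimes B^{\otimes I}$, define
$$\langle\sigma,\sigma'\rangle=\int_0^\infty\operatorname{tr}\big[\sigma(\rho_I+x)^{-1}\sigma'(\rho_I+x)^{-1}\big]\,dx .$$
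This is a real inner product, and diagonalizing $\rho_I$ shows that $\langle\rho_I,\rho_I\rangle=\operatorname{tr}\rho_I$.

Put $\sigma_b=\operatorname{tr}_b\rho_{Ib}$ and apply Lieb's inequality to $\tau$. In the integrand, only $\rho_{Ib}$ acts on $B_b$ and only $\rho_{Ic}$ acts on $B_c$. Tracing out these two spaces gives
$$\operatorname{tr}\tau\le\langle\sigma_b,\sigma_c\rangle .$$

Let $q=s-\ell\ge2$. By (4), $\sum_b\sigma_b=q\rho_I$, so Cauchy–Schwarz gives $\sum_b\langle\sigma_b,\sigma_b\rangle\ge q\langle\rho_I,\rho_I\rangle$. Therefore
$$\mathbb E_{b\ne c}\langle\sigma_b,\sigma_c\rangle=\frac{q^2\langle\rho_I,\rho_I\rangle-\sum_b\langle\sigma_b,\sigma_b\rangle}{q(q-1)}\le\operatorname{tr}\rho_I .$$
Averaging over $I$ gives $\mathbb E\operatorname{tr}\tau\le1$. $\square$

## B Symmetric examples

For symmetric tensors, a known theorem takes the place of Lemma 5.2.

**Theorem B.1 (Maximal rank for nonspecial curves; see [BE87, Lar17]).** *Let $n\ge4$, $g\ge0$ and $D\ge g+n-1$. There is a smooth connected complex curve $C\subset\mathbb P^{n-1}$ of genus $g$ and degree $D$, with $H^1(\mathcal O_C(1))=0$, such that for every $j\ge1$ the restriction map from forms of degree $j$ to $H^0(\mathcal O_C(j))$ is injective or surjective.*

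*Proof of Theorem 1.3, Item 1.* Define $D,g,N$ by (8) with $K=\binom{n+t-1}t$. Then (9) holds with $r^*_{\rm sym}$ in place of $r^*$.

We first check that $(K-1)/t\ge t+n-2$. For $n=4$, the left side is $(t^2+6t+11)/6\ge t+2$. Each increase of $n$ by one raises $K$ by at least $t$, so the inequality holds for all $n\ge4$. Since $g\le t-1$, it follows that $D\ge g+n-1$.

Take $C$ from Theorem B.1. By Riemann–Roch, $h^0(\mathcal O_C(j))=jD+1-g$ for $j\ge1$. In degree $t$, the source and target of the restriction map both have dimension $K$. The map is thus bijective in degree $t$, and hence injective in all lower degrees.

In degree $t+1$, the target has dimension $K+D$. The source has dimension $K+K(n-1)/(t+1)$, an integer that is at least $K+(K-1)/t$ and hence at least $K+D$. So the restriction map has rank $K+D$ in degree $t+1$, and at least that rank in higher degrees.

Consequently, a general set $Z_1$ of $r^*_{\rm sym}$ points of $C$ has all the required Kruskal ranks.

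Let $\omega_C$ be the canonical bundle. The line bundle $\mathcal O_C(m)\otimes\omega_C^{-1}(-Z_1)$ has degree $N-r^*_{\rm sym}\ge K>2g$, so it is very ample. Choose a reduced divisor $Z_2$ in its linear system that is disjoint from $Z_1$. Then $Z=Z_1\cup Z_2$ has $N$ points, and $\mathcal O_C(m)(-Z)\cong\omega_C$.

We have $h^0(\mathcal O_C(m))=N-1+g$, and $h^0(\omega_C)=h^0(\omega_C(p))=g$ for every $p\in Z$. So the $N$ evaluation functionals on $H^0(\mathcal O_C(m))$ at the points of $Z$ are dependent, while any $N-1$ of them are independent. Restricting their dependence to forms of degree $m$ gives
$$\sum_{p\in Z}\lambda_pv_p^{\otimes m}=0,$$
where $v_p\in\mathbb C^n$ represents $p$ and every $\lambda_p$ is nonzero.

Splitting this relation along $Z_1$ and $Z_2$ proves the claim for $r=r^*_{\rm sym}$, since $|Z_2|\le|Z_1|$. For larger $r$, add the same generic terms $v^{\otimes m}$ to both decompositions. $\square$
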